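# Closing the Ring for $m$-dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stationary $m$-dependent time series can be wrapped into a stationary ring-dependent sequence with the same arcs, and whether the arcs of a ring determine the law of its sum. Wrapping can fail even when the range of dependence may grow linearly. We construct a bounded $1$-dependent series such that, for every $n\ge3$, no ring of length $n$ reproduces its arcs of length $\lceil 2n/3\rceil$, even approximately. Arcs of length about $n/2$ can always be reproduced. When observations are missing at random, all $1$-dependent series can be wrapped if and only if the missing probability is at least $1/2$.

For lattice sums we prove a dichotomy. Either the arcs of length $\ell$ determine the law of the sum within $Cne^{-c\ell}$ in total variation, or arcs of length $n-2m$ leave an ambiguity of constant size. The zeros of one conditional characteristic function decide which case occurs. The proof also shows that, for every stationary $m$-dependent sequence, the characteristic function of a partial sum given all other observations either has modulus one or decays exponentially.

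## 1. Introduction

Since Hoeffding and Robbins (1948), $m$-dependence has been a basic model of short memory in limit theory. Shergin (1980) and Chen and Shao (2004) established its univariate Berry–Esseen rate. Bong, Kuchibhotla and Rinaldo (2023), henceforth BKR23, treated centered vectors $X_1,\dots,X_n$ in $\mathbb R^p$ and a Gaussian sequence $Y_1,\dots,Y_n$ with the same covariances. For fixed $m$, under moment and non-degeneracy conditions, they obtained

$$
\mu\Big(\sum_i X_i,\sum_i Y_i\Big)\equiv\sup_{A}\Big|\mathbb P\Big[\sum_i X_i\in A\Big]-\mathbb P\Big[\sum_i Y_i\in A\Big]\Big|\lesssim\frac{\mathrm{polylog}(p,n)}{\sqrt n},\tag{1}
$$

where $A$ ranges over hyper-rectangles. Their argument averages over cyclic shifts of the indices. To permit this, they introduce *$m$-ring dependence*, in which distance is measured around a circle.

A stretch $(X_1,\dots,X_n)$ of a stationary $m$-dependent series is $m$-ring dependent, but it has a seam: $X_n$ and $X_1$ are independent, while other neighbors generally are not. This raises two questions.

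1. Can the seam be removed, so that every long arc of the ring looks like the original series?
2. How much can the sums of two rings differ when their arcs have the same laws?

In familiar models the seam is easy to remove. If $X_i=f(\zeta_i,\dots,\zeta_{i+m})$ for i.i.d. innovations, one places $n$ innovations on a circle. If $X$ is Gaussian, one makes its covariance circulant. In both cases every arc of length $n-m$ has the correct law. For general series we obtain the following answers.

- The seam cannot always be removed. Arcs covering about half of the ring can always be matched (Theorem 2.1). For one bounded $1$-dependent series, arcs covering two thirds can never be matched (Theorem 2.2).
- Missing data remove the obstruction, with sharp threshold $1/2$ when $m=1$ (Theorem 3.1).
- Bounds such as (1) place the sums of two rings with the same arcs within roughly $n^{-1/2}$ of each other. For integer-valued data, either this order is attained, or the distance is exponentially small in the arc length, up to a factor $n$ (Theorem 2.3 and Corollary 2.4).
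- On the line, the conditional characteristic function of the sum obeys an exponential dichotomy, with no moment or Markov assumption (Theorem 2.5).

There are two technical ingredients. The first is a binary $1$-dependent sequence given by products of $2\times2$ matrices, whose extension to a ring is forced to take negative values. The second is a way to cut a dependent sum. If a factor $e^{i\langle t,X_j\rangle}$ can be predicted from nearby observations, however weakly, then replacing it by its prediction opens a gap. The prediction errors are small enough to support an induction on the length of the sum.

Section 2 states the main results and compares them with earlier ones. Section 3 treats missing data, and Section 4 lists what remains open. Section 5 presents the proof techniques, and the appendices contain all proofs.

### 1.1 Related work

Finitely dependent sequences need not be moving functions of finitely many i.i.d. innovations, known as block factors. See Aaronson, Gilat, Keane and de Valk (1989), Burton, Goulet and Meester (1993) and Holroyd and Liggett (2016). The work closest to our first question is Holroyd, Hutchcroft and Levy (2018), who construct cycle versions of the Holroyd–Liggett colorings. Gisin et al. (2020) and Bancal and Gisin (2021) use independence constraints on lines and polygons to bound correlations in physical networks. That consistent marginals on a cycle may have no joint extension is classical (Vorob'ev, 1962). Here the marginals come from a single stationary $1$-dependent process, and we know of no earlier general result in that setting.

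Matrix formulas for $1$-dependent laws appear in Aaronson et al. (1989) and de Valk (1993). Our formula has the form of a finitely correlated state (Fannes, Nachtergaele and Werner, 1992). Irrational rotations have been used before to exclude finite hidden Markov representations, as in the probability clock of Jaeger (2000). We also borrow additive secret sharing from cryptography.

Recent Berry–Esseen bounds under local dependence include Cai, Shao and Zhang (2026) and Janisch (2026). Finer comparisons require characteristic functions. Near the origin these can be handled by expanding over runs of indices, an idea developed by Heinrich (1982) that underlies our Lemma 5.5. Pitman and You (2021) give a related renewal decomposition for binary sequences.

Away from the origin, the results known to us impose additional hypotheses. Rhee (1985) assumes the required decay. Götze and Hipp (1983) assume approximate Markov and conditional Cramér conditions. Loh (1994) and Jirak, Wu and Zhao (2021) work with functions of i.i.d. innovations. For well-mixing Markov chains, the alternative between decay and a coboundary comes from the spectral method of Nagaev (1957); see Dolgopyat and Sarig (2023). Janson (2015) describes the additive coboundaries among $m$-dependent sequences.

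## 2. Ring closures of stationary $m$-dependent sequences and the laws of their sums

### 2.1 Setting and Assumptions

For a sequence $X$ and an index set $I$, let $\mathscr X_I\equiv\sigma(X_i:i\in I)$, and for finite $I$ let $X_I\equiv\sum_{i\in I}X_i$. Intervals are intervals of integers. The ring $\mathbb Z_n$ is identified with $[1,n]$, and an *arc* is a set of cyclically consecutive sites, read in order.

A sequence is $m$-dependent if $\mathscr X_I$ and $\mathscr X_J$ are independent whenever $I$ and $J$ are at distance greater than $m$. Equivalently, the two sides of any $m$ consecutive sites are independent. A sequence is $m$-ring dependent if the first condition holds for the cyclic distance. BKR23 write these conditions for pairs of indices and use them for sets. We always mean sets.

From now on, $X=(X_i)_{i\in\mathbb Z}$ is strictly stationary and $m$-dependent, with $m\ge1$ and values in $\mathbb R^p$. We realize it on its sequence space, with shift $T$.

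**Closures.** For $m\le r<n$, an *$r$-closure of length $n$* is a random vector $(Z_i)_{i\in\mathbb Z_n}$ such that

$$
(Z_{i+1},\dots,Z_{i+n-r})\overset d=(X_1,\dots,X_{n-r})\quad\text{for all }i\in\mathbb Z_n.\tag{ARC}
$$

Such a vector is $r$-ring dependent, because two sets at cyclic distance greater than $r$ lie in a common arc of length $n-r$. A uniform rotation preserves (ARC) and makes the law rotation invariant.

**Pairs.** Since closures may not exist, we compare sums in a wider class that allows a seam. For $1\le\ell\le n-m$, an *$(n,\ell)$-pair* consists of two $m$-ring dependent sequences $Z,Z'$ of length $n$ such that:

- $Z$ and $Z'$ have the same law on each arc of length $\ell$;
- on each interval of length $\ell$ in $[1,n]$, this law is that of $(X_1,\dots,X_\ell)$.

Two $m$-closures form such a pair. So do $(X_1,\dots,X_n)$ and any other $m$-dependent sequence with the same windows of length $\ell$.

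**Frequencies.** We call $t\in\mathbb R^p$ *blind* if

$$
\mathbb E\big[e^{i\langle t,X_{[1,m]}\rangle}\,\big|\,\mathscr X_{\mathbb Z\setminus[1,m]}\big]=0\quad\text{a.s.}\tag{BLIND}
$$

We call $t$ *resonant* if there are a constant $\lambda$ and a measurable function $h$, both of modulus one, such that

$$
e^{i\langle t,X_1\rangle}=\lambda\,h/(h\circ T)\quad\text{a.s.}\tag{RES}
$$

Constants $C,c>0$ may change from line to line. They may depend on $m$, on the law of $X$ and on a given compact set of frequencies, but never on $n$, $\ell$ or the pair.

### 2.2 Main Results

We begin with existence.

**Theorem 2.1.** *For every $n\ge2m+2$, the sequence $X$ has an $r$-closure of length $n$ with $r=\lceil n/2\rceil+m-1$.*

This range is far larger than the range $m$ available for Gaussian sequences. Its linear order is nevertheless optimal.

**Theorem 2.2.**

*(a) There is a stationary $1$-dependent sequence $X$ of uncorrelated variables, uniform on $[-1,1]$, with the following property. For every $n\ge3$ and every random vector $(Z_i)_{i\in\mathbb Z_n}$, the law of $Z$ on some arc of length $k=\lceil2n/3\rceil$ is at total variation distance at least $1/3$ from the law of $(X_1,\dots,X_k)$. In particular, $X$ has no $r$-closure of length $n$ with $r\le n/3$.*

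*(b) There is a stationary $1$-dependent sequence of fair signs that has no $1$-closure of length $n$ for all sufficiently large $n$.*

The Gaussian counterpart of the sequence in (a) is i.i.d., so covariance conditions cannot detect the obstruction.

We turn to the second question. No moments are assumed in the next theorem.

**Theorem 2.3.**

*(a) If a compact set $K\subset\mathbb R^p$ contains no blind frequency, then every $(n,\ell)$-pair satisfies*

$$
\sup_{t\in K}\Big|\mathbb E e^{i\langle t,Z_{[1,n]}\rangle}-\mathbb E e^{i\langle t,Z'_{[1,n]}\rangle}\Big|\le Cne^{-c\ell}.
$$

*(b) If $t$ is blind, then for every $n>2m$ there is an $(n,n-2m)$-pair for which this difference at $t$ is at least $1$.*

For lattice data, a single compact set of frequencies determines the law of the sum.

**Corollary 2.4.** *Let $X$ take values in $\mathbb Z^p$ and have finite second moments. Let $\Delta(n,\ell)$ be the supremum of $d_{\rm TV}(Z_{[1,n]},Z'_{[1,n]})$ over all $(n,\ell)$-pairs.*

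*(a) If no frequency is blind, then $\Delta(n,\ell)\le Cne^{-c\ell}$.*

*(b) Otherwise $\Delta(n,n-2m)\ge1/2$ for every $n>2m$. If also $p=1$, some $(n,n-2m)$-pair has $\mu(Z_{[1,n]},Z'_{[1,n]})\ge c/\sqrt n$.*

In case (a), arcs of logarithmic length determine the sum to any polynomial accuracy. In case (b), arcs that omit only $2m$ sites do not determine it even asymptotically.

For the stationary sequence itself, blind frequencies cause no difficulty, and resonance is the only obstacle to decay.

**Theorem 2.5.** *Let $\Phi_n(t)\equiv\mathbb E[e^{i\langle t,X_{[1,n]}\rangle}\mid\mathscr X_{\mathbb Z\setminus[1,n]}]$. If $t$ is resonant, then $|\Phi_n(t)|=1$ a.s. for all $n$. If a compact set $K$ contains no resonant frequency, then*

$$
\sup_{t\in K}\ \operatorname{ess\,sup}|\Phi_n(t)|\le Ce^{-cn}.
$$

For example, let $X$ be integer valued, and suppose that none of the frequencies $2\pi j/d$ with $0<j<d$ is resonant. By Fourier inversion, the conditional law of $X_{[1,n]}$ modulo $d$ is exponentially close to uniform, uniformly over almost all values of the other observations.

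### 2.3 Comparisons with the existing literature

#### 2.3.1 Independent summands

If $X$ is i.i.d., the blind frequencies are the real zeros of the characteristic function of $X_1$. For fair $\{0,1\}$-valued coins, $t=\pi$ is blind. Theorem 2.3(b) then gives the classical example of coins conditioned on the parity of their sum.

Corollary 2.4 shows that a zero is necessary for examples of this kind. Biased coins have none. Hence an $m$-ring dependent sequence whose arcs of length $\ell$ are i.i.d. biased coins has a sum within $Cne^{-c\ell}$ of the binomial law. A related principle in pseudorandomness is that noise lets limited independence control products (Haramaty, Lee and Viola, 2018). Theorem 2.3 allows an arbitrary stationary $m$-dependent reference law and gives a necessary and sufficient condition.

#### 2.3.2 $m$-dependent summands

When $\ell>m$, the members of a pair have the same Gaussian counterpart. Under their respective hypotheses, (1) and the bounds of Cai, Shao and Zhang (2026) and Janisch (2026) therefore compare the two sums at order $n^{-1/2}$, up to logarithms. Corollary 2.4 identifies when a much stronger comparison holds, in a stronger metric. Our constants depend on the dimension, so these results do not replace (1) when $p$ grows.

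Theorem 2.5 supplies the decay estimate on compact sets without the structural hypotheses listed in Section 1.1. Like the conditional anti-concentration function $\kappa$ of BKR23, it takes an essential supremum over the conditioning variables.

## 3. Closure under missing data

A missing observation splits a $1$-dependent series into independent pieces, so it could conceal a seam. For this to work, every realization of the ring needs a missing site, although the pattern on each proper arc must remain i.i.d.

Let $X^\varepsilon$ be obtained by replacing each $X_i$ by a symbol $*$ with probability $\varepsilon$, independently of everything else.

**Theorem 3.1.** *If $\varepsilon\ge1/2$, then for every stationary $1$-dependent $X$, the sequence $X^\varepsilon$ has a $1$-closure of every length $n\ge3$. If $\varepsilon<1/2$ and $X$ is the sequence constructed for Theorem 2.2(a), then $X^\varepsilon$ has no $1$-closure of any length $n\ge3$.*

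The second assertion holds although a long stretch without missing values is exponentially unlikely.

## 4. Discussion

The range needed to close a stationary $m$-dependent series into a ring is, in the worst case, linear in the length of the ring. We have not determined the constant, which lies between $1/3$ and $1/2$.

Theorem 2.2(b) rules out closures of range one only. We do not know whether every finite-valued series has closures of some bounded range. Nor do we know whether every stationary $m$-dependent law is a weak local limit of rotation-invariant $m$-ring dependent laws.

The constants in Theorems 2.3 and 2.5 come from qualitative arguments. Lemmas 5.2 and 5.3 below are explicit and dimension-free, and they reduce the decay estimate to two inequalities on a finite window. This may be a starting point for results in growing dimension.

## 5. Proof techniques

This section states the five lemmas on which the theorems rest. Their proofs are in Appendix B.

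### 5.1 A matrix-product sequence

Choose $u,v>0$ with $u^2+v^2=1$ and $uv=1/3$. For $x\in\{-1,1\}$, put

$$
D\equiv\begin{pmatrix}u&0\\0&v\end{pmatrix},\qquad R_x\equiv\frac1{\sqrt2}\begin{pmatrix}1&-x\\x&1\end{pmatrix}.
$$

With $\|\cdot\|_F$ the Frobenius norm, define

$$
\mathbb P[\xi_1=x_1,\dots,\xi_n=x_n]\equiv\|DR_{x_1}DR_{x_2}\cdots DR_{x_n}D\|_F^2,\tag{2}
$$

$$
\tau_n(x)\equiv\big(\operatorname{tr}(DR_{x_1}\cdots DR_{x_n})\big)^2-3^{-n}.\tag{3}
$$

**Lemma 5.1.** *Formula (2) defines a stationary $1$-dependent sequence of fair signs with*

$$
\mathbb P[\xi_1=\xi_2]=17/54<1/3.
$$

*Any $1$-closure of length $n$ has mass function $\tau_n(x)+\alpha\,x_1\cdots x_n$ for some real $\alpha$.*

Among three signs, two must agree. Hence $\xi$ cannot be closed into a triangle. Theorem 2.2(a) spreads this obstruction over three long blocks, and Theorem 2.2(b) uses the negative values of (3).

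### 5.2 Cutting at a predictable gap

Fix $t$. Let $Z$ be $m$-dependent on an interval of $\mathbb Z$, or $m$-ring dependent on $[1,n]$. Complements are taken within its index set. Write $\chi_I\equiv e^{i\langle t,Z_I\rangle}$.

Fix $L\ge0$ and put $N_0\equiv2L+3m$. A *cell* is an interval $Q$ of at least $N_0$ sites. Divide its first $N_0$ sites into five consecutive pieces of lengths $m,L,m,L,m$. Let $G$ be the middle piece, called the *gap*, and let $Q^\circ$ be the union of the three middle pieces. Set $b_Q\equiv\mathbb E[\chi_G\mid\mathscr Z_{Q^\circ\setminus G}]$. We assume that, for some $\theta\in(0,1)$,

$$
\|\chi_G-b_Q\|_2\le\theta\quad\text{for every cell }Q.\tag{PRED}
$$

Then $\chi_Q=d_Q+e_Q$, where

$$
d_Q\equiv\chi_{Q\setminus G}\,b_Q,\qquad e_Q\equiv\chi_{Q\setminus G}\,(\chi_G-b_Q).
$$

The factor $d_Q$ has modulus at most one and does not involve the gap. The modulus $|e_Q|$ is a function of the variables in $Q^\circ$, so it is independent of everything outside $Q$. For consecutive cells $Q_1,\dots,Q_k$, we expand until the first cut:

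$$
\prod_{j=1}^k\chi_{Q_j}=\prod_{j=1}^ke_{Q_j}+\sum_{a=1}^k\Big(\prod_{j<a}e_{Q_j}\Big)d_{Q_a}\prod_{j>a}\chi_{Q_j}.\tag{4}
$$

Cutting near both ends of an interval detaches its middle from the outside. It also opens a ring.

**Lemma 5.2.** *Assume (PRED). Let the interval $I$ consist of $k\ge1$ cells, then an interval $M$, then $k$ more cells. In the ring case, $I$ may be all of $[1,n]$. Let $I^-$ be $I$ without its first and last $m$ sites. Then*

$$
\big\|\mathbb E[\chi_I\mid\mathscr Z_{I^c}]\big\|_\infty\le\frac{2\theta^k+\big\|\mathbb E[\chi_M\mid\mathscr Z_{I^-\setminus M}]\big\|_2}{(1-\theta)^2}.
$$

The right side depends only on the law of $Z$ inside $I$.

### 5.3 Induction on the length

For a sequence on an interval of $\mathbb Z$, define

$$
\psi_k\equiv\sup_{|I|=k}\big\|\mathbb E[\chi_I\mid\mathscr Z_{I^c}]\big\|_2,
$$

where $I$ ranges over subintervals of the index set. We have $\psi_0=1$, and the tower property shows that $\psi_k$ is nonincreasing.

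**Lemma 5.3.** *Let $Z$ be $m$-dependent and satisfy (PRED). If $\psi_N\le(1-\theta)/8$ for some $N\ge N_0$, then*

$$
\psi_{kN}\le4\Big(\frac{1+\theta}2\Big)^k
$$

*whenever the index set has at least $kN$ sites.*

Stationarity provides the starting point for this induction.

**Lemma 5.4.** *Take $Z=X$. If $t$ is resonant, then $\chi_{[1,n]}$ is a.s. a function of the variables outside $[1,n]$, for every $n$. Otherwise $\psi_n\to0$.*

### 5.4 Frequencies near a resonance

Near a resonance there is no uniform decay. There we multiply by a telescoping product to bring the factors close to one, and apply the following comparison.

**Lemma 5.5.** *Let $(F_j)$ and $(F'_j)$ be $1$-ring dependent sequences of length $k\ge3$, with complex values of modulus one. Suppose that they have the same law on every arc of length $s$, where $1\le s<k$, and that $\|F_j-1\|_2\le1/2$ for $1<j<k$. Then, for a universal constant $C$,*

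$$
\Big|\mathbb E\prod_jF_j-\mathbb E\prod_jF'_j\Big|\le Ck2^{-s}.
$$

## References

Aaronson, J., Gilat, D., Keane, M. and de Valk, V. (1989). An algebraic construction of a class of one-dependent processes. *Ann. Probab.* 17.

Bancal, J.-D. and Gisin, N. (2021). Nonlocal boxes for networks. *Phys. Rev. A* 104.

Bong, H., Kuchibhotla, A. K. and Rinaldo, A. (2023). Dual induction CLT for high-dimensional $m$-dependent data. arXiv preprint.

Burton, R. M., Goulet, M. and Meester, R. (1993). On 1-dependent processes and $k$-block factors. *Ann. Probab.* 21.

Cai, Z.-J., Shao, Q.-M. and Zhang, Z.-S. (2026). Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

de Valk, V. (1993). Hilbert space representations of $m$-dependent processes. *Ann. Probab.* 21.

Dolgopyat, D. and Sarig, O. (2023). *Local Limit Theorems for Inhomogeneous Markov Chains*. Springer.

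Fannes, M., Nachtergaele, B. and Werner, R. F. (1992). Finitely correlated states on quantum spin chains. *Comm. Math. Phys.* 144.

Gisin, N. et al. (2020). Constraints on nonlocality in networks from no-signaling and independence. *Nat. Commun.* 11.

Götze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* 64.

Haramaty, E., Lee, C. H. and Viola, E. (2018). Bounded independence plus noise fools products. *SIAM J. Comput.* 47.

Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. *Z. Wahrsch. Verw. Gebiete* 60.

Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. *Duke Math. J.* 15.

Holroyd, A. E., Hutchcroft, T. and Levy, A. (2018). Finitely dependent cycle coloring. *Electron. Commun. Probab.* 23.

Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum Math. Pi* 4.

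Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Comput.* 12.

Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

Janson, S. (2015). On degenerate sums of $m$-dependent variables. *J. Appl. Probab.* 52.

Jirak, M., Wu, W. B. and Zhao, O. (2021). Sharp connections between Berry–Esseen characteristics and Edgeworth expansions for stationary processes. *Trans. Amer. Math. Soc.* 374.

Loh, W.-L. (1994). On $m$-dependence and Edgeworth expansions. *Ann. Inst. Statist. Math.* 46.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2.

Pitman, J. and You, Z. (2021). Stationary 1-dependent counting processes: from runs to bivariate generating functions. arXiv:2105.08255.

Rhee, W. S. (1985). An Edgeworth expansion for a sum of $m$-dependent random variables. *Int. J. Math. Math. Sci.* 8.

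Shergin, V. V. (1980). On the convergence rate in the central limit theorem for $m$-dependent random variables. *Theory Probab. Appl.* 24.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* 7.

## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 2.1

Put $k=n-r=\lfloor n/2\rfloor-m+1\ge2$, and let $A=[1,k-1]$ and $A'=A+n$. These two intervals are at distance greater than $m$.

**Finite-valued sequences.** Draw a word $w$ from the law of $X$ on $A$. Then draw $(Z_1,\dots,Z_{n+k-1})$ from the law of $X$, conditioned to equal $w$ on both $A$ and $A'$. The conditioning event has positive probability, by independence.

Since $Z_{n+i}=Z_i$ for $i\in A$, the arcs of length $k$ of $(Z_1,\dots,Z_n)$ are the restrictions to the intervals $I=[i,i+k-1]$ with $1\le i\le n$. We have

$$
(i-k+1)+(n-i-k+2)=n-2k+3\ge2m+1.
$$

One of the two terms on the left therefore exceeds $m$, so $I$ is at distance greater than $m$ from $A$ or from $A'$.

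In the latter case, $\mathscr X_{A\cup I}$ is independent of $\mathscr X_{A'}$. The conditioning on $A'$ then has no effect on $I$, and averaging over $w$ gives the law of $X$ on $I$. The other case is symmetric.

**General sequences.** Choose finite-valued Borel maps $q_j$ with $q_j(x)\to x$ for all $x$. Apply the construction to $(q_j(X_i))_i$. The resulting laws are tight because their one-site marginals are. Any subsequential weak limit satisfies (ARC). ∎

### A.2 Proof of Theorem 2.2

**Spreading each sign over a block.** For each $n\ge3$, partition $[1,n]$ into consecutive intervals $B_1,B_2,B_3$, each of length at least $\lfloor n/3\rfloor$. Extend the partition to $\mathbb Z$ by $B_{j+3}=B_j+n$.

For $s\in\{0,\dots,n-1\}$ and $l\in\mathbb N$, take a copy $\xi^{n,s,l}$ of the sequence in Lemma 5.1. Given this copy, choose signs $W_i^{n,s,l}$ independently from block to block, and uniformly subject to

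$$
\prod_{i\in B_j+s}W_i^{n,s,l}=\xi_j^{n,s,l}.
$$

Make the constructions for different triples $(n,s,l)$ independent.

Each sequence $W^{n,s,l}$ is $1$-dependent. Indeed, after one site of $B_j+s$ is deleted, the other signs in that block are i.i.d. and independent of all other blocks. The blocks on its left and on its right are generated from $(\xi_a)_{a<j}$ and $(\xi_a)_{a>j}$, which are independent.

**Making the sequence stationary.** Let $V_i$ be the countable array of signs

$$
V_i(n,d,l)\equiv W_i^{n,\,(i-d)\bmod n,\,l},\qquad n\ge3,\ d\in\mathbb Z_n,\ l\in\mathbb N.
$$

The law of $W^{n,s,l}$ is invariant under translation by $n$. Hence $(W_{i+1}^{n,(s+1)\bmod n,l})_i$ has the law of $W^{n,s,l}$. It follows that $V$ is stationary, and it is also $1$-dependent.

The entries of $V_i$ are independent fair signs. Use them, in a fixed order, as the binary digits of $|X_i|$, and give the $X_i$ independent fair signs. Then $X$ is stationary, $1$-dependent, uncorrelated and uniform on $[-1,1]$. Moreover, $V_i$ is a.s. a Borel function of $X_i$, which we extend to all of $\mathbb R$.

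**The obstruction.** Fix $n$. Given any real sequence, decode its arrays $V_i$ and set

$$
\beta_j^l\equiv\prod_{i\in B_j}V_i(n,\,i\bmod n,\,l).
$$

Let $E_j$ be the event that $\{l:\beta_j^l=\beta_{j+1}^l\}$ has asymptotic density $17/54$. This event depends only on the sites of $B_j\cup B_{j+1}$, of which there are at most $\lceil2n/3\rceil$. For the sequence $X$ we have $\beta_j^l=\xi_j^{n,0,l}$. So $E_j$ has probability one, by the law of large numbers.

For an $n$-periodic sequence, $\beta_4^l=\beta_1^l$. For each $l$, at least one of the equalities $\beta_j^l=\beta_{j+1}^l$ with $j=1,2,3$ must hold. Since $3\cdot17/54<1$,

$$
\text{no }n\text{-periodic sequence belongs to }E_1\cap E_2\cap E_3.\tag{5}
$$

The periodic extension of any $(Z_i)_{i\in\mathbb Z_n}$ therefore violates some $E_j$ with probability at least $1/3$. This proves (a).

**The binary sequence.** We show that $\xi$ satisfies (b). The matrices $g_x\equiv\sqrt3DR_x$ have determinant one and trace $\sqrt{5/2}=2\cos\varphi$, where $\cos2\varphi=1/4$. Since $2\cos2\varphi=1/2$ is not an algebraic integer, $\varphi/\pi$ is irrational.

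By the Cayley–Hamilton theorem, $g_x^a=\cos(a\varphi)I+\sin(a\varphi)N_x$ for all integers $a$, where $N_x$ has trace zero. Thus, for a constant $\gamma$,

$$
\tfrac12\operatorname{tr}(g_1^ag_{-1}^b)=\cos a\varphi\cos b\varphi+\gamma\sin a\varphi\sin b\varphi.
$$

The matrix $g_1g_{-1}^{-1}$ is conjugate to a quarter turn, so its trace is zero. This gives $\gamma=\cot^2\varphi=5/3$, and therefore

$$
\operatorname{tr}(g_1^ag_{-1}^b)=\tfrac83\cos((a-b)\varphi)-\tfrac23\cos((a+b)\varphi).\tag{6}
$$

By irrationality, each residue class modulo $4$ contains a positive integer $j$ with $|\cos j\varphi|<1/8$. Fix four such integers, one in each class, and let $n$ exceed them all. Two of them have the parity of $n$. For each of these two, consider the word with $a=(n+j)/2$ plus signs followed by $b=(n-j)/2$ minus signs.

By (6), both words have $|\operatorname{tr}(g_1^ag_{-1}^b)|<1$, so $\tau_n<0$ at both. Their values of $b$ have opposite parity. By Lemma 5.1, the term $\alpha\,x_1\cdots x_n$ cancels when their masses are added, and a closure would give the two words negative total mass. ∎

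### A.3 Proof of Theorem 2.5

The resonant case is in Lemma 5.4. By compactness, it suffices to prove the decay in a neighborhood of each non-resonant $t_0$.

**Frequencies that are not blind.** We prove more. There are a neighborhood $\mathcal U$ of $t_0$ and an integer $N$ such that

$$
\sup_{t\in\mathcal U}\big\|\mathbb E[\chi_{[1,n]}\mid\mathscr Z_{[1,n]^c}]\big\|_\infty\le Ce^{-cn}\tag{7}
$$

in each of two cases:

- $Z=X$;
- $Z$ is $m$-ring dependent of length $n\ge N$, and has the law of $(X_1,\dots,X_N)$ on each interval of length $N$ in $[1,n]$.

In the second case the conditioning is trivial.

Since $t_0$ is not blind, martingale convergence gives an $L$ for which $b_Q$ is not a.s. zero at $t_0$. Hence $\|\chi_G-b_Q\|_2<\theta$ at $t_0$ for some $\theta<1$. By Lemma 5.4, we can choose $k$ such that

$$
\frac{2\theta^k+\psi_k^X}{(1-\theta)^2}<\frac{1-\theta}8
$$

at $t_0$, where the superscript indicates the sequence. By dominated convergence, both strict inequalities persist on a neighborhood $\mathcal U$. Put $N=2kN_0+k$.

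In both cases $Z$ satisfies (PRED) for $t\in\mathcal U$. Let $\tilde Z$ be $X$ in the first case, and the restriction of $Z$ to $[m+1,n-m]$ in the second. Then $\tilde Z$ is $m$-dependent. We may assume that $n$ is large.

Apply Lemma 5.2 to $\tilde Z$ on any interval of length $N$, with cells of length $N_0$ and $|M|=k$. The law on this interval is that of $X$, so $\psi_N^{\tilde Z}\le(1-\theta)/8$. Lemma 5.3 and monotonicity give $\psi_j^{\tilde Z}\le Ce^{-cj}$.

Now apply Lemma 5.2 to $Z$, with $I=[1,n]$ and $\lfloor n/(3N_0)\rfloor$ cells of length $N_0$ at each end. Its middle interval has at least $n/3$ sites, and $I^-$ lies in the index set of $\tilde Z$. This proves (7).

**Blind frequencies.** Let $t_0$ be blind. Choose a neighborhood on which $\mathbb E|\chi_{[1,m]}(t)-\chi_{[1,m]}(t_0)|\le1/2$. Put

$$
G_a=[(2a-1)m+1,\,2am],\qquad 1\le a\le k\equiv\lfloor(n-m)/(2m)\rfloor.
$$

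In $\Phi_n(t)$, replace each $\chi_{G_a}(t)$ by $\chi_{G_a}(t)-\chi_{G_a}(t_0)$, one at a time. By (BLIND), the conditional expectation does not change, because no other factor involves $G_a$. The new factors are independent of one another and of the variables outside $[1,n]$. Therefore $|\Phi_n(t)|\le2^{-k}$ a.s. ∎

### A.4 Proof of Theorem 2.3

For (a), it suffices to work near each $t_0\in K$. We may assume that $\ell$ is large, by increasing $C$. If $t_0$ is not resonant, (7) bounds both characteristic functions by $Ce^{-cn}$.

**Near a resonance.** Let $t_0$ satisfy (RES). Choose $L$ and a function $\tilde h$ of $(X_{-L},\dots,X_L)$ with $|\tilde h|=1$ and $\|h-\tilde h\|_2\le1/8$. Such a function is obtained by normalizing a local approximation of $h$. Put $N=2L+m+1$. Restrict $t$ to a neighborhood of $t_0$ on which, for the sequence $X$,

$$
\|\chi_{[1,j]}(t)-\chi_{[1,j]}(t_0)\|_2\le1/4\quad\text{for all }j<2N.
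$$

Assume $\ell\ge3N$. Let $k=\lfloor n/N\rfloor$, and set $a_j=jN$ for $j<k$ and $a_k=n$. Let $H_j$ be $\tilde h$ evaluated on the arc $[a_j-L,a_j+L]$ of $Z$, so that $H_k=H_0$. Define

$$
F_j\equiv\lambda^{-(a_j-a_{j-1})}\,\chi_{[a_{j-1}+1,a_j]}(t)\,H_j/H_{j-1},\qquad1\le j\le k,
$$

and define $F'_j$ from $Z'$ in the same way. Then $\prod_jF_j=\lambda^{-n}\chi_{[1,n]}(t)$.

These sequences satisfy the hypotheses of Lemma 5.5:

- They are $1$-ring dependent, because $N-2L>m$.
- For $1<j<k$, the variable $F_j$ depends on an interval of $[1,n]$ of length at most $3N$. Iterating (RES) gives $\|F_j-1\|_2\le1/4+2/8=1/2$.
- Any $s=\lfloor\ell/(3N)\rfloor$ consecutive factors depend on an arc of length at most $\ell$, so they have the same law for $Z$ and $Z'$. Also $1\le s<k$.

The lemma gives the bound $Cn2^{-s}$, which proves (a).

**At a blind frequency.** Write $\Theta=\langle t,X_{[1,n]}\rangle$, and choose $a\in\{0,\pi/2\}$ with $\mathbb E\cos^2(\Theta-a)\ge1/2$. Let $Z$ and $Z'$ have densities $1+\cos(\Theta-a)$ and $1-\cos(\Theta-a)$ with respect to the law of $(X_1,\dots,X_n)$.

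Let $G\subset[1,n]$ be any interval of $m$ sites. By (BLIND), $\mathbb E[\cos(\Theta-a)\mid\mathscr X_{G^c}]=0$. So both densities integrate to one, and neither changes the law outside $G$.

The union of two nonempty sets at distance greater than $m$ omits such an interval. So does every arc of length $n-2m$. Hence $Z$ and $Z'$ are $m$-dependent and form an $(n,n-2m)$-pair. Their characteristic functions at $t$ differ by

$$
2\big|\mathbb E[e^{i\Theta}\cos(\Theta-a)]\big|\ge2\,\mathbb E\cos^2(\Theta-a)\ge1.\qquad∎
$$

### A.5 Proof of Corollary 2.4

For (a), apply Theorem 2.3(a) with $K=[-\pi,\pi]^p$. By Fourier inversion, the point masses of the two sums differ by at most $Cne^{-c\ell}$. Markov's inequality gives, for $M\ge1$,

$$
d_{\rm TV}(Z_{[1,n]},Z'_{[1,n]})\le(2M+1)^p\,Cne^{-c\ell}+\frac{n\,\mathbb E\|X_1\|_\infty}{M}.
$$

Take $M=e^{c\ell/(p+1)}$.

For (b), use the pair constructed in Section A.4. Its characteristic functions differ by at least one, so the two mass functions have $\ell^1$ distance at least one. This is the first claim.

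Now let $p=1$. Both densities in that construction are at most two, and $\operatorname{Var}X_{[1,n]}\le Cn$. By Chebyshev's inequality, some interval of at most $C\sqrt n$ integers carries mass at least $3/4$ under both laws. The $\ell^1$ distance on this interval is at least $1/2$. Some point mass therefore differs by at least $c/\sqrt n$. ∎

### A.6 Proof of Theorem 3.1

Let $A\subset\mathbb Z_n$ be the set of missing sites. A function on $\{0,1\}^n$ that sums to zero in each coordinate is a multiple of the parity function. Thus every $n-1$ of the missing-site indicators are i.i.d. Bernoulli$(\varepsilon)$ exactly when

$$
\mathbb P[A=B]=\varepsilon^{|B|}(1-\varepsilon)^{n-|B|}+\alpha(-1)^{|B|}\quad\text{for all }B\subset\mathbb Z_n,\tag{8}
$$

for some real $\alpha$. The empty set has mass zero exactly when $\alpha=-(1-\varepsilon)^n$. For this $\alpha$, all the masses are nonnegative if $\varepsilon\ge1/2$. If $\varepsilon<1/2$, the sets with $|B|=2$ have negative mass.

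Suppose $\varepsilon\ge1/2$, and draw the nonempty set $A$ from this law. Fill the maximal arcs of $\mathbb Z_n\setminus A$ with independent stretches of $X$. Now delete a fixed site. If it was observed, $1$-dependence splits its stretch into two independent stretches. The remaining $n-1$ sites therefore have an i.i.d. missing pattern and, given that pattern, independent stretches of $X$ on the observed runs. This is the law of $X^\varepsilon$.

Conversely, suppose that $X$ is the sequence of Section A.2 and that $X^\varepsilon$ has a $1$-closure. The arc $B_j\cup B_{j+1}$ has at most $n-1$ sites. By (ARC), it almost surely contains a missing site or satisfies $E_j$. Hence (5) gives $\mathbb P[A=\varnothing]=0$, and (8) forces $\varepsilon\ge1/2$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 5.1

The rotations $R_1$ and $R_{-1}$ differ by a quarter turn. Hence $\sum_xR_xSR_x^\top=(\operatorname{tr}S)I$ for every real symmetric $2\times2$ matrix $S$. Taking $S=BB^\top$ gives

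$$
\sum_x\|AR_xB\|_F^2=\|A\|_F^2\,\|B\|_F^2
$$

for real $2\times2$ matrices $A,B$.

Summing (2) over $x_j$ therefore gives the product of the masses of the words to the left and right of $j$. The empty word has mass $\|D\|_F^2=1$. So (2) is a consistent family of probability laws, and it defines a stationary $1$-dependent sequence.

Conjugation by $\operatorname{diag}(1,-1)$ fixes $D$ and exchanges $R_1$ with $R_{-1}$. The law is thus invariant under a global change of sign. Direct multiplication gives

$$
\|DR_1DR_1D\|_F^2=\frac{(u-v)^2(u^4+v^4)+2(u+v)^2u^2v^2}4=\frac14\Big(\frac13\cdot\frac79+\frac{10}{27}\Big)=\frac{17}{108}.
$$

Hence $\mathbb P[\xi_1=\xi_2]=17/54$.

For any real $2\times2$ matrix $A$,

$$
\sum_x(\operatorname{tr}AR_x)^2=(A_{11}+A_{22})^2+(A_{12}-A_{21})^2=\|A\|_F^2+2\det A.
$$

Take $A=DR_{x_1}\cdots DR_{x_{n-1}}D$, whose determinant is $3^{-n}$. This shows that summing $\tau_n$ over $x_n$ gives (2) for the remaining word. By cyclicity of the trace, the same holds at every site.

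The difference between the mass function of a closure and $\tau_n$ therefore changes sign whenever one coordinate is flipped. It is a multiple of $x_1\cdots x_n$. ∎

### B.2 Proof of Lemma 5.2

By duality, it suffices to bound $|\mathbb E[g\chi_I]|$ for $\mathscr Z_{I^c}$-measurable $g$ with $\mathbb E|g|=1$.

Expand the left cells by (4), starting from the left end. Since each $|e_Q|$ is independent of everything outside $Q$, the term without a cut contributes at most $\theta^k$.

In each remaining term, expand the right cells, starting from the right end. The terms with a left cut but no right cut contribute at most $\theta^k\sum_{a\ge1}\theta^{a-1}$ in total.

Consider a term cut at the $a$-th cell from the left and the $a'$-th cell from the right, with gaps $G$ and $G'$. Let $J$ be the interval strictly between the gaps, so that $M\subset J\subset I^-$. The variables in $J$ are independent of those outside $G\cup J\cup G'$, on the line and on the ring.

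Every factor other than $\chi_M$ is a function of the variables outside $G\cup M\cup G'$. Conditioning on these variables replaces $\chi_M$ by

$$
V=\mathbb E[\chi_M\mid\mathscr Z_{J\setminus M}].
$$

Take absolute values and bound the two factors $d_Q$ by one. The variables $|g|$, $|V|$ and the $a+a'-2$ moduli $|e_Q|$ are independent. So the term is at most

$$
\theta^{a+a'-2}\,\mathbb E|V|\le\theta^{a+a'-2}\,\big\|\mathbb E[\chi_M\mid\mathscr Z_{I^-\setminus M}]\big\|_2.
$$

Summing over $a,a'$ proves the lemma. ∎

### B.3 Proof of Lemma 5.3

Write $y_k=\psi_{kN}$. For $k\ge1$, divide an interval $I$ of length $(k+1)N$ into cells $Q_0,\dots,Q_k$ of length $N$. Let $g$ be $\mathscr Z_{I^c}$-measurable with $\|g\|_2=1$. In $\mathbb E[g\chi_I]$, expand $Q_1,\dots,Q_k$ by (4). The term without a cut is at most $\theta^k$.

For the term cut at $Q_a$, let $G$ be the gap of $Q_a$ and let $M=Q_{a+1}\cup\dots\cup Q_k$. Condition on all variables outside $Q_0\cup G\cup M$. The two sides of $G$ are independent, so the conditional expectation of $\chi_{Q_0}\chi_M$ factors as $VV'$. Here $V$ is a conditional expectation of $\chi_{Q_0}$ on the left side, and $V'$ is one of $\chi_M$ on the right side. They are independent, with $\|V\|_2\le y_1$ and $\|V'\|_2\le y_{k-a}$.

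The other factors are measurable with respect to the conditioning, and they satisfy

$$
\Big\|g\,d_{Q_a}\prod_{1\le j<a}e_{Q_j}\Big\|_2\le\theta^{a-1}.
$$

By the Cauchy–Schwarz inequality,

$$
y_{k+1}\le\theta^k+y_1\sum_{a=1}^k\theta^{a-1}y_{k-a}.
$$

Put $\rho=(1+\theta)/2$. The bound $y_j\le4\rho^j$ holds for $j=0,1$. If it holds up to $k$, then

$$
y_{k+1}\le\rho^k+\frac{1-\theta}8\cdot\frac{4\rho^k}{\rho-\theta}=2\rho^k\le4\rho^{k+1}.\qquad∎
$$

### B.4 Proof of Lemma 5.4

Define a unitary operator on $L^2$ by $Uf\equiv\chi_{\{1\}}\cdot(f\circ T)$. For $j\ge1$,

$$
U^jf=\chi_{[1,j]}\,(f\circ T^j),\qquad U^{-j}f=\overline{\chi_{[1-j,0]}}\,(f\circ T^{-j}).
$$

The shift is ergodic, so every eigenfunction of $U$ has constant modulus. Thus $t$ is resonant exactly when $U$ has an eigenfunction.

**The resonant case.** Let $Uh=\lambda h$, and approximate $h$ in $L^2$ by a function $f$ of finitely many coordinates. For large $j$, the function $\lambda^{-j}U^jf$ is $\mathscr X_{[1,\infty)}$-measurable, and $\lambda^jU^{-j}f$ is $\mathscr X_{(-\infty,0]}$-measurable. Both are at distance $\|f-h\|_2$ from $h$.

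So $h$ is measurable with respect to each of these two $\sigma$-fields, up to null sets. The identity $\chi_{[1,n]}=\lambda^nh/(h\circ T^n)$ proves the first claim.

**Conditioning on the future.** Suppose that $U$ has no eigenfunction. Let $f$ be bounded and $\mathscr X_{[1,L]}$-measurable, and put

$$
a_j\equiv\big\|\mathbb E[f\chi_{[1,j]}\mid\mathscr X_{[j+1,\infty)}]\big\|_2.
$$

The tower property shows that $a_j$ is nonincreasing. We claim that $a_j\to0$.

Let $v_j=(f\chi_{[1,j]})\circ T^{-j}$, so that $\overline{v_j}=U^{-j}\bar f$. Let $z_j=\mathbb E[v_j\mid\mathscr X_{[1,\infty)}]$. By stationarity, $a_j=\|z_j\|_2$.

For $j,k\ge L+m$, the factor $\chi_{[1-m,0]}$ cancels in $v_j\overline{v_k}$. This product is therefore $\mathscr X_{(-\infty,-m]}$-measurable, and hence independent of $\mathscr X_{[1,\infty)}$. It follows that the matrix

$$
\Gamma_{jk}\equiv\mathbb E[v_j\overline{v_k}\mid\mathscr X_{[1,\infty)}]
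$$

is deterministic, with $|\Gamma_{jk}|=|\langle U^{j-k}\bar f,\bar f\rangle|$.

Restrict the indices to a finite interval $J$ starting at $L+m$. The matrix $\Gamma-zz^*$ is a conditional covariance matrix, so it is positive semidefinite. Hence $\sum_{j\in J}|z_j|^2\le\|\Gamma\|_{\rm op}\le\|\Gamma\|_F$ a.s., and

$$
\frac1{|J|}\sum_{j\in J}a_j^2\le\Big(\frac1{|J|}\sum_{|d|<|J|}|\langle U^d\bar f,\bar f\rangle|^2\Big)^{1/2}.
$$

Wiener's lemma states that the squared moduli of the Fourier coefficients of a finite atomless measure on the circle have Cesàro limit zero. The spectral measure of $\bar f$ is atomless, because $U$ has no eigenfunction. The right side therefore tends to zero as $|J|\to\infty$, which proves the claim.

**Conditioning on both sides.** Let $G=[1-m,0]$, $I=[1-m,j]$ and $b=\mathbb E[\chi_G\mid\mathscr X_{G^c}]$. Then

$$
\mathbb E[\chi_I\mid\mathscr X_{I^c}]=\mathbb E[b\,\chi_{[1,j]}\mid\mathscr X_{I^c}].
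$$

Approximate $b$ in $L^2$ by finite sums of products $f'f$, where $f'$ is bounded and $\mathscr X_{(-\infty,-m]}$-measurable, and $f$ is as above. The two sides of $G$ are independent, so

$$
\mathbb E[f'f\chi_{[1,j]}\mid\mathscr X_{I^c}]=f'\,\mathbb E[f\chi_{[1,j]}\mid\mathscr X_{[j+1,\infty)}]\longrightarrow0\quad\text{in }L^2.
$$

The approximation error is uniform in $j$, because conditional expectation is a contraction. Hence $\psi_{j+m}\to0$. ∎

### B.5 Proof of Lemma 5.5

For a set $\gamma$ that is an arc or all of $\mathbb Z_k$, put

$$
w(\gamma)\equiv\mathbb E\prod_{j\in\gamma}(F_j-1),\qquad\Pi(\gamma)\equiv\mathbb E\prod_{j\in\gamma}F_j.
$$

Define $w'$ and $\Pi'$ from $F'$. We have $|\Pi|,|\Pi'|\le1$, and $w(\gamma)=w'(\gamma)$ when $|\gamma|\le s$.

To estimate $w(\gamma)$, bound the factors with $j\in\{1,k\}$ by two. Separate the other indices by parity and apply the Cauchy–Schwarz inequality. The variables within each parity class are independent. Since $F_j$ and $F'_j$ have the same law, this gives

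$$
|w(\gamma)|,\ |w'(\gamma)|\le16\cdot2^{-|\gamma|}.\tag{9}
$$

**Proper arcs.** Let $J$ be a proper arc. Expanding $\prod_{j\in J}(1+(F_j-1))$ and using independence between runs gives

$$
\Pi(J)=\sum_{A\subset J}\ \prod_{\gamma\text{ a maximal run of }A}w(\gamma).
$$

In each product, replace $w$ by $w'$ one run at a time, from left to right. Summing over $A$ yields

$$
\Pi(J)-\Pi'(J)=\sum_{\gamma\subset J}\Pi'(J_{<\gamma})\,\big(w(\gamma)-w'(\gamma)\big)\,\Pi(J_{>\gamma}).
$$

The sum is over nonempty subarcs $\gamma$. The sets $J_{<\gamma}$ and $J_{>\gamma}$ are the two parts of $J$ that remain after deleting $\gamma$ and its neighbors. By (9),

$$
|\Pi(J)-\Pi'(J)|\le k\sum_{a>s}32\cdot2^{-a}=32k2^{-s}.\tag{10}
$$

**The whole ring.** Classify the subsets of $\mathbb Z_k$ by their run through site $1$. This gives

$$
\Pi(\mathbb Z_k)=w(\mathbb Z_k)+\Pi(\mathbb Z_k\setminus\{1\})+\sum_{\gamma\ni1}w(\gamma)\,\Pi(J_\gamma),
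$$

where $\gamma$ ranges over proper arcs, and $J_\gamma$ is the complement of $\gamma$ and its neighbors.

Subtract the same identity for $F'$. The first terms differ by at most $32\cdot2^{-k}$, and the second terms are covered by (10). For the sums, (9) gives

$$
\sum_{\gamma\ni1}|w(\gamma)|\le\sum_{a\ge1}16a2^{-a}=32,\qquad\sum_{\gamma\ni1}|w(\gamma)-w'(\gamma)|\le32k2^{-s}.
$$

Together with (10) and $|\Pi'|\le1$, these bounds give $|\Pi(\mathbb Z_k)-\Pi'(\mathbb Z_k)|\le Ck2^{-s}$. ∎
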